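# A Short Proof of the Likelihood Bound for Score-Based Diffusion ODEs by One Transport Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned score defines a diffusion ODE whose likelihood can be evaluated exactly. Lu et al. (2022) proved that the KL and Fisher divergences between the data and this ODE are controlled by the first, second and third-order score matching errors, provided that the model log-density has a bounded Hessian. Their proof derives a vector differential equation for the difference of two scores and estimates it by Grönwall's inequality. We prove the same theorem without either step. A change of variables at a fixed time bounds the Fisher divergence by the KL divergence, the KL identity gives a bound in the opposite direction, and together they close the estimate. The argument also strengthens the theorem. Under the same Hessian hypothesis, the first-order objective alone controls both divergences, with polynomial constants and optimal exponents.

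## 1. Introduction

Score-based generative models (SGMs) add noise to data by a diffusion and train a network to estimate the scores of the noisy distributions (Song et al., 2020). The network defines two generative models, a reverse SDE and a deterministic ODE ("ScoreODE"). For the SDE, a weighted score matching objective bounds the KL divergence from the data, up to the mismatch of the prior (Song et al., 2021). For the ScoreODE, it does not.

Lu et al. (2022) analyzed this gap, and their main result has two parts. Their Theorem 3.1 is an identity for the KL divergence of the ScoreODE, which reduces the problem to bounding a Fisher divergence. Their Theorem 3.2 bounds that Fisher divergence by three orders of score matching error. The second part carries most of the work. Its proof differentiates both continuity equations in space, follows the model score along trajectories of the data flow, splits the resulting vector equation into error terms, and applies Grönwall's inequality on each trajectory.

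In this paper, we prove both parts without studying how any score evolves in time. The guiding fact is that a nonnegative function with bounded second derivative has a small gradient wherever its value is small. The KL divergence is nonnegative, and its squared gradient with respect to displacements of mass is the Fisher divergence. Hence a small KL divergence forces a small Fisher divergence. Inequalities of this kind are known (see Sec. 5), and we prove the one we need in a few lines. Our contribution is to combine it with the KL identity, after which the theorem follows from $\sqrt{xy}\le x/4+y$.

The proof never uses the second and third-order errors. Sec. 4, which is not needed for the theorem, explains what they add. The denoising objectives that Lu et al. designed for training are a separate matter, and we do not revisit them.

## 2. Score-Based Diffusion ODEs

### 2.1. The Data Flow and the Model Flow

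Let $q_t$, $t\in[0,T]$, be the marginal densities on $\mathbb R^d$ of the diffusion $dx_t=f(x_t,t)\,dt+g(t)\,dw_t$, started from the data density $q_0$. Put $a(t)=g(t)^2/2$. Given a score model $s_\theta$, define
$$
h_q=f-a\nabla\log q_t,\qquad h_p=f-a\,s_\theta .
$$
The probability flow ODE $\dot x=h_q$ has marginals $q_t$ (Song et al., 2020). The ScoreODE is $\dot x=h_p$, and $p_t$ denotes its marginals when $p_T=\mathcal N(0,\sigma_T^2I)$. The two continuity equations are
$$
(\partial_t+h_q\cdot\nabla)\log q_t=-\nabla\cdot h_q,\qquad
(\partial_t+h_p\cdot\nabla)\log p_t=-\nabla\cdot h_p. \tag{1}
$$
We write
$$
e_t=s_\theta(\cdot,t)-\nabla\log q_t,\qquad r_t=\log\frac{p_t}{q_t},\qquad v_t=\nabla r_t,
$$
so that $h_q-h_p=a\,e_t$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.2. Divergences and Objectives

The two divergences are $D_{\rm KL}(q_t\|p_t)=-\mathbb E_{q_t}r_t$ and $D_{\rm F}(q_t\|p_t)=\mathbb E_{q_t}|v_t|^2$. The objectives of Lu et al. are
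$$
\mathcal J_{\rm SM}=\int_0^T a\,\mathbb E_{q_t}|e_t|^2\,dt,\qquad
\mathcal J_{\rm ODE}=\int_0^T a\,\mathbb E_{q_t}[e_t\cdot v_t]\,dt,
$$
$$
\mathcal J_{\rm Diff}=\int_0^T a\,\mathbb E_{q_t}[e_t\cdot(\nabla\log p_t-s_\theta)]\,dt=\mathcal J_{\rm ODE}-\mathcal J_{\rm SM}.
$$
We work under their standing regularity conditions, and Appendix A lists the ones we use. The following constants are then finite and independent of $\theta$:
$$
A=\int_0^Ta\,dt,\qquad K=\sup_{t,x}\|\nabla^2\log q_t(x)\|,\qquad \kappa=D_{\rm KL}(q_T\|p_T).
$$

## 3. From Score Matching to the Divergences of ScoreODEs

In this section, we state the two parts of the main result, the second with an explicit bound.

### 3.1. An Identity for the KL Divergence

**Theorem 3.1** (Lu et al., 2022, Theorem 3.1; proof in Appendix B.1). *Whenever $\mathcal J_{\rm ODE}$ is defined (see Appendix A), we have for every $t\in[0,T]$*
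$$
D_{\rm KL}(q_t\|p_t)=\kappa+\int_t^T a(u)\,\mathbb E_{q_u}[e_u\cdot v_u]\,du. \tag{2}
$$
*In particular, $D_{\rm KL}(q_0\|p_0)=\kappa+\mathcal J_{\rm ODE}=\kappa+\mathcal J_{\rm SM}+\mathcal J_{\rm Diff}$.*

Let $F=\sup_t D_{\rm F}(q_t\|p_t)$. If $F$ is finite, Eqn. (2) and the Cauchy–Schwarz inequality give
$$
D_{\rm KL}(q_t\|p_t)\le\kappa+\sqrt{A\,\mathcal J_{\rm SM}\,F}\qquad\text{for all }t. \tag{3}
$$
It remains to bound $F$.

### 3.2. Bounding the Fisher Divergence by One Transport Step

Part (ii) below is Theorem 3.2 of Lu et al. (2022). Part (i) is the stronger statement from which we deduce it.

**Theorem 3.2** (Proof in Appendix B.2). *Suppose that $\|\nabla^2\log p_t(x)\|\le C$ for all $t,x$, and put $B=C+K$.*

*(i) For every $0<\varepsilon\le 1/(2B)$,*
$$
\sup_t D_{\rm F}(q_t\|p_t)\le 2\left(\frac{\kappa}{\varepsilon}+\frac{A\,\mathcal J_{\rm SM}}{\varepsilon^2}+dB^2\varepsilon\right). \tag{4}
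$$

*(ii) Suppose also that $\delta_1,\delta_2,\delta_3>0$ and that, for all $t,x$,*
$$
|e_t|\le\delta_1,\qquad \|\nabla e_t\|_F\le\delta_2,\qquad |\nabla(\nabla\cdot e_t)|\le\delta_3. \tag{5}
$$
*Then $D_{\rm F}(q_t\|p_t)\le U(t;\delta_1,\delta_2,\delta_3,C,q)$, where $U$ is finite, does not depend on $\theta$, and increases strictly with each $\delta_i$.*

To read off the rates, suppose that $\kappa\le d/4$ and $AB\mathcal J_{\rm SM}\le d/8$. Take $\varepsilon$ to be the larger of $(\kappa/(dB^2))^{1/2}$ and $(A\mathcal J_{\rm SM}/(dB^2))^{1/3}$, or let $\varepsilon\to0$ if both vanish. Then
$$
F\le 4B\sqrt{d\kappa}+4\,(d^2B^4A\,\mathcal J_{\rm SM})^{1/3}. \tag{6}
$$
Thus both divergences tend to zero with the score error and the prior mismatch. For $\kappa=0$, Eqn. (3) becomes
$$
D_{\rm KL}(q_0\|p_0)\le 2\,(dB^2)^{1/3}(A\,\mathcal J_{\rm SM})^{2/3}. \tag{7}
$$

## 4. The Role of High-Order Score Matching Errors

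Theorem 3.2(i) is consistent with the finding of Lu et al. that first-order matching is insufficient in general, because $\mathcal J_{\rm SM}$ does not control $C$. The next result makes this precise and shows that the exponents in Eqns. (6) and (7) are optimal.

**Proposition 4.1** (Proof in Appendix C.1). *There is a one-dimensional forward process with $\kappa=0$ that admits two sequences of score models, both with $\mathcal J_{\rm SM}\to0$, such that:*

1. *along the first, $C$ stays bounded, $D_{\rm F}(q_0\|p_0)\asymp\mathcal J_{\rm SM}^{1/3}$ and $D_{\rm KL}(q_0\|p_0)\asymp\mathcal J_{\rm SM}^{2/3}$;*
2. *along the second, $D_{\rm KL}(q_0\|p_0)$ stays bounded away from zero.*

The theorem of Lu et al. asserts no rate. However, when $q_T=p_T$ and all three errors are small, the function $U$ built in their proof is quadratic in the errors, with exponential constants. In that regime it decays faster than Eqn. (6). The scalar equation that proves Theorem 3.1 also gives this rate, and it does so without the Hessian hypothesis on $p_t$.

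**Proposition 4.2** (Proof in Appendix C.2). *Assume Eqn. (5). Let $L=\sup\|\nabla f\|$, $M=\exp(LT+A(K+\delta_2))$ and $\rho=MA\delta_1$. Then for all $t$,*
$$
\sqrt{D_{\rm F}(q_t\|p_t)}\le M\Big(\sqrt{D_{\rm F}(q_T\|p_T)}+(K+\sigma_T^{-2})\rho+A\big[K\delta_1+(\sqrt{dK}+K\rho)\delta_2+\delta_3\big]\Big).
$$

Hence, once $\delta_1$ is controlled, either the Hessian bound or the two high-order bounds suffice.

## 5. Related Work

Theorems 3.1 and 3.2(ii) are due to Lu et al. (2022). Albergo et al. (2023) give the KL identity for general transport equations. Su et al. (2025) combine it with a Grönwall estimate of the score difference, assuming a bounded data score and bounds on the velocities and their derivatives. Lai et al. (2023) bound a related Fisher-type term by the residual of a score Fokker–Planck equation. In contrast, our proof of Theorem 3.2 uses no evolution equation for a score. Our derivation of Theorem 3.1 is the usual computation along trajectories; Liu et al. (2026, Sec. 5.2) present it for a fixed target.

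The transport step, Lemma B.1, is not a new idea. Its Taylor and log-determinant estimates are those of the descent lemma for Stein variational gradient descent (Liu, 2017; Korba et al., 2020). Baliga (2026, Sec. 4) uses the same displacement, together with the nonnegativity of the KL divergence, to bound relative Fisher information in a study of sample complexity. That paper also uses oscillating perturbations of a Gaussian like those in Appendix C.1. We are not aware of an earlier use of this inequality to close the KL identity of a learned ODE.

For total variation, D. Z. Huang et al. (2024) show by Gagliardo–Nirenberg interpolation that first-order accuracy suffices when the network has two bounded derivatives. Theorem 3.2(i) is similar in spirit, with a different smoothness hypothesis and different divergences. Y. Huang et al. (2025) bound total variation by integrating the term $\nabla\cdot e_t+e_t\cdot\nabla\log q_t$ along the learned flow. Proposition 4.2 applies that device to the log-density ratio.

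## 6. Conclusion

The likelihood bound for ScoreODEs follows from one integration by parts formula, used twice, and one change of variables. The proof shows that the Hessian hypothesis of the original theorem already makes first-order score matching sufficient. High-order matching can replace that hypothesis, and it improves the rate.

## Appendix A. Assumptions

We use the following conditions, which are contained in items 1–4 and 7–9 of Assumption A.1 of Lu et al. (2022).

1. The density $q_0$ has a finite second moment, and $g$ is continuous and nowhere zero.
2. The fields $f$, $\nabla\log q_t$ and $s_\theta$ are Lipschitz in $x$, uniformly in $t$.

As in their computations, solutions are classical. The densities are positive and $C^1$ on $[0,T]\times\mathbb R^d$, the three fields and their spatial Jacobians are continuous, and so is any further derivative named in a hypothesis. The fields therefore grow at most linearly, the flows exist on $[0,T]$, and $\sup_t\mathbb E_{q_t}|x|^2<\infty$. In particular, $\mathcal J_{\rm SM}$ is finite. The function $r_T$ has a bounded Hessian, so it is $q_T$-integrable and $\kappa$ is finite.

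Integrals are Lebesgue integrals. Thus $\mathcal J_{\rm ODE}$ is defined when $a\,e_t\cdot v_t$ is integrable against $q_t(x)\,dx\,dt$. By Cauchy–Schwarz, this is automatic if $F<\infty$.

## Appendix B. Divergences of ScoreODEs

Both proofs use the following integration by parts. Fix $t$, and let $w$ be a $C^1$ vector field with bounded Jacobian. Then $q_tw$ and $\nabla\cdot(q_tw)$ are $O((1+|x|^2)q_t)$, hence integrable. Testing against a smooth cutoff $\chi(x/R)$ and letting $R\to\infty$ gives $\int\nabla\cdot(q_tw)\,dx=0$. Whenever $w\cdot v_t$ is $q_t$-integrable, this is equivalent to
$$
\mathbb E_{q_t}[\nabla\cdot w+w\cdot\nabla\log p_t]=\mathbb E_{q_t}[w\cdot v_t]. \tag{8}
$$

### B.1. Proof of Theorem 3.1

Subtracting the two equations in (1) and using $h_q-h_p=a\,e_t$ gives
$$
(\partial_t+h_q\cdot\nabla)\,r_t=a\,(\nabla\cdot e_t+e_t\cdot\nabla\log p_t). \tag{9}
$$
The left side is the derivative of $r_t$ along the probability flow, whose marginals are $q_t$. Integrate along this flow from $t$ to $T$ and take expectations. Fubini's theorem applies because the right side is $a\,e_t\cdot v_t+O(1+|x|^2)$. Eqn. (8) with $w=e_u$ now gives
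$$
\mathbb E_{q_T}r_T-\mathbb E_{q_t}r_t=\int_t^Ta(u)\,\mathbb E_{q_u}[e_u\cdot v_u]\,du,
$$
which is Eqn. (2). ∎

### B.2. Proof of Theorem 3.2

We first compare the two divergences at a fixed time.

**Lemma B.1.** *Under the Hessian hypothesis, for every $t$ and every $0<\varepsilon\le1/(2B)$,*
$$
\tfrac34\,\varepsilon\,D_{\rm F}(q_t\|p_t)\le D_{\rm KL}(q_t\|p_t)+dB^2\varepsilon^2 .
$$

*Proof.* We drop the subscript $t$. The matrix $\varepsilon\nabla v$ is symmetric, with norm at most $\varepsilon B\le\frac12$. Hence $x\mapsto x+\varepsilon v(x)$ is injective, and by change of variables the positive function
$$
\tilde p(x)=p(x+\varepsilon v(x))\,\det(I+\varepsilon\nabla v(x))
$$
has integral at most $1$. Apply Taylor's theorem to $\log p$, and apply $\log(1+\lambda)\ge\lambda-\lambda^2$, valid for $|\lambda|\le\frac12$, to the eigenvalues of $\varepsilon\nabla v$. We get
$$
\frac{\tilde p}{q}-1\ \ge\ \log\frac{\tilde p}{q}\ \ge\ r+\varepsilon\,(v\cdot\nabla\log p+\nabla\cdot v)-\frac{C\varepsilon^2}{2}|v|^2-dB^2\varepsilon^2 .
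$$
Each term on the right grows at most quadratically, so we may take expectations under $q$. By Eqn. (8) with $w=v$,
$$
0\ge-D_{\rm KL}(q\|p)+\varepsilon\Big(1-\frac{C\varepsilon}{2}\Big)D_{\rm F}(q\|p)-dB^2\varepsilon^2 .
$$
Since $C\varepsilon\le\frac12$, the lemma follows. ∎

*Proof of Theorem 3.2.* (i) We have $|v_t(x)|\le\max_u|v_u(0)|+B|x|$, so $F$ is finite. Insert Eqn. (3) into Lemma B.1 and take the supremum over $t$:
$$
\tfrac34\varepsilon F\ \le\ \kappa+\sqrt{A\mathcal J_{\rm SM}F}+dB^2\varepsilon^2\ \le\ \kappa+\tfrac14\varepsilon F+\frac{A\mathcal J_{\rm SM}}{\varepsilon}+dB^2\varepsilon^2 .
$$
Rearranging gives Eqn. (4).

(ii) Since $\mathcal J_{\rm SM}\le A\delta_1^2$, we may take
$$
U=\min_{0<\varepsilon\le1/(2B)}2\left(\frac\kappa\varepsilon+\frac{A^2\delta_1^2}{\varepsilon^2}+dB^2\varepsilon\right)+\delta_1(\delta_2+\delta_3).
$$
The minimum is already an upper bound, and it is nondecreasing in $\delta_1$. The last term serves only to make $U$ strictly increasing in all three errors, as the original statement requires. ∎

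## Appendix C. High-Order Errors

### C.1. Proof of Proposition 4.1

Take $d=T=\sigma_T=1$, $f=-x$, $g^2=2$ and $q_0=\varphi$, the standard normal density. Then $q_t=\varphi$, $h_q=0$ and $\kappa=0$. Fix a nonzero $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le1$. For $0<b\le\frac14$ and large $n$, set
$$
w=\frac bn\,\chi(x)\sin nx,\qquad \psi=\frac{(\varphi w)'}{\varphi}=w'-xw,\qquad s_\theta=-x-\frac{w}{1+(1-t)\psi}.
$$
Uniformly in $x$,
$$
\psi=b\chi\cos nx+O(b/n),\qquad \psi'=-bn\chi\sin nx+O(b),\qquad\psi''=O(bn^2).
$$
In particular, $|\psi|\le\frac12$ for large $n$.

The model marginals are $p_t=\varphi\,(1+(1-t)\psi)$. Indeed, this function equals $\varphi$ at $t=1$ and satisfies $\partial_tp_t=-(\varphi w)'=-(p_th_p)'$. Using $\mathbb E_\varphi\psi=0$ and the Riemann–Lebesgue lemma, we find
$$
\mathcal J_{\rm SM}\asymp\mathbb E_\varphi w^2\asymp \frac{b^2}{n^2},\qquad
D_{\rm F}(q_0\|p_0)=\mathbb E_\varphi\Big(\frac{\psi'}{1+\psi}\Big)^2\asymp b^2n^2,
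$$
$$
D_{\rm KL}(q_0\|p_0)=\mathbb E_\varphi[\psi-\log(1+\psi)]\asymp\mathbb E_\varphi\psi^2\asymp b^2 .
$$
For $b=n^{-2}$, the functions $(\log p_t)''$ are uniformly bounded, and the three quantities have orders $n^{-6}$, $n^{-2}$ and $n^{-4}$. This gives the first sequence. Taking $b=\frac14$ gives the second. ∎

### C.2. Proof of Proposition 4.2

Subtract $a\,e_t\cdot v_t$ from both sides of Eqn. (9):
$$
(\partial_t+h_p\cdot\nabla)\,r_t=a\,S_t,\qquad S_t=\nabla\cdot e_t+e_t\cdot\nabla\log q_t .
$$
The source $S_t$ does not involve $p_t$, and Eqn. (5) gives $|\nabla S_t|\le\delta_3+K\delta_1+\delta_2|\nabla\log q_t|$.

Let $X_u(x)$ and $Y_u(x)$ be the flows of $h_p$ and $h_q$ started from $x$ at time $t$. The field $h_p$ has Lipschitz constant at most $L+a(K+\delta_2)$, and $|h_p-h_q|\le a\delta_1$. Grönwall's inequality therefore gives $\|\nabla X_u\|\le M$ and $|X_u-Y_u|\le\rho$.

Integrating along $X$ yields $r_t(x)=r_T(X_T)-\int_t^Ta\,S_u(X_u)\,du$. The gradient of the integrand is locally bounded in $x$, uniformly in $u$, so we may differentiate in $x$:
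$$
|v_t(x)|\le M\Big(|v_T(X_T)|+\int_t^Ta\,\big(\delta_3+K\delta_1+\delta_2|\nabla\log q_u(X_u)|\big)\,du\Big).
$$
By the Lipschitz bounds,
$$
|v_T(X_T)|\le|v_T(Y_T)|+(K+\sigma_T^{-2})\rho,\qquad |\nabla\log q_u(X_u)|\le|\nabla\log q_u(Y_u)|+K\rho .
$$
If $x\sim q_t$, then $Y_u\sim q_u$. Moreover, Eqn. (8) with $w=\nabla\log q_u$ gives $\mathbb E_{q_u}|\nabla\log q_u|^2=-\mathbb E_{q_u}\Delta\log q_u\le dK$. Taking $L^2(q_t)$ norms and applying Minkowski's inequality completes the proof. ∎
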